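# Bridge Finding as Literal Deletion: A Short Correctness Proof for CF-Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Inoue (2004) says that CF-induction derives exactly the correct hypotheses for full clausal theories. We give a short proof that uses neither Herbrand's theorem nor compactness. Deleting literals from the clausal form of $B \wedge \neg E$ yields one bridge formula that serves for all hypotheses. As in the original, the generalizer is assumed sound and complete, and the variables of a bridge are read existentially in its complement. One condition missing from the original is needed: either subsumption must respect clause length, or the production field must bound it (any bound above an explicit threshold will do). A counterexample shows that completeness can fail when neither holds. The same construction, preceded by a short Herbrand argument, handles an inductive bias and gives ground bridges.

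**Keywords:** CF-induction, inverse entailment, characteristic clauses, subsumption

## 1. Introduction

Explanatory induction starts from a background theory $B$ and examples $E$. A hypothesis $H$ is *correct* if

$$B \wedge H \models E \quad\text{and}\quad B \wedge H \text{ is consistent.} \tag{1}$$

Inverse entailment (Muggleton, 1995) looks for $H$ by way of a bridge formula $U$ such that

$$B \wedge \neg E \models U, \qquad H \models \neg U. \tag{2}$$

Bridges made of unit clauses miss some correct hypotheses (Yamamoto, 1997). In *CF-induction* (Inoue, 2004), a bridge is a finite set of instances of *characteristic clauses* of $B \wedge \neg E$, that is, of its subsumption-minimal consequences. Theorem 4.1 of that paper states that CF-induction is sound and complete.

Inoue's completeness proof first passes from $B \wedge \neg E$ to the set of all its characteristic clauses, which may be infinite. It then returns to a finite set, depending on $H$, by Herbrand's theorem or by compactness.

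In this paper, we show that the detour through an infinite set is unnecessary. The formula $B \wedge \neg E$ already satisfies (2), and it has finitely many clauses. Each non-tautological one contains an instance of a characteristic clause. Keeping only these instances gives the required bridge. This bridge does not depend on $H$, so the proof also answers the question about a single bridge formula in Inoue (2004, Section 7), for problems without an inductive bias.

Both proofs need the fact that a consequence is subsumed by a characteristic clause. Inoue takes this to hold by definition. We prove it when subsumption respects clause length or the production field bounds it. Without either condition, this fact and the theorem itself can fail.

Sections 2 and 3 recall the definitions. Section 4 gives the construction and states the results, and Section 5 gives the counterexample. Section 6 credits earlier work, and Section 7 concludes. The whole proof of the main theorem is in Appendices A.1 and A.2.

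## 2. Background

### 2.1. Inductive logic programming

We work in first-order logic without built-in equality, with at least one constant. A *clause* is a finite set of literals, read as their universally closed disjunction. Its *length* $|C|$ is its number of literals. A *tautology* is a clause containing a complementary pair. A *clausal theory* is a finite set of clauses, read as their conjunction. Throughout, $B$, $E$ and $H$ are arbitrary clausal theories.

Let $E = E_1 \wedge \cdots \wedge E_n$, and let $\sigma$ replace its variables with distinct Skolem constants, which occur neither in $B$ and $E$ nor in any hypothesis. The *complement* $\neg E$ is the ground formula $\neg E_1\sigma \vee \cdots \vee \neg E_n\sigma$. By distributivity, it is equivalent to the clausal theory

$$\mathit{CNF}(\neg E) = \{\, \neg L_1 \vee \cdots \vee \neg L_n \mid L_1 \in E_1\sigma, \ldots, L_n \in E_n\sigma \,\}.$$

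A structure falsifies $E$ exactly when the Skolem constants can be interpreted in it so that $\neg E$ is true. Hence

$$B \wedge H \models E \iff B \wedge \neg E \wedge H \text{ is unsatisfiable.} \tag{3}$$

There are two standard meanings of "$C$ subsumes $D$":

- *Plain subsumption:* $C\theta \subseteq D$ for some substitution $\theta$. This is the definition printed in Inoue (2004).
- *Length-respecting subsumption:* in addition, $|C| \le |D|$ (Loveland, 1978).

Both relations are reflexive and transitive. For either one, $C$ *properly* subsumes $D$ if $C$ subsumes $D$ but not conversely. We write $\mu S$ for the set of *minimal* clauses of $S$, those that no clause of $S$ properly subsumes.

### 2.2. Consequence finding

Let $\mathcal{L}$ be the set of all literals, including those containing Skolem constants of $\neg E$. A *production field* $\mathcal{P} = \langle \mathbf{L}, \mathit{Cond} \rangle$ consists of a set $\mathbf{L} \subseteq \mathcal{L}$ closed under instantiation and a condition on clauses. We write $\mathcal{P} = \mathbf{L}$ when there is no condition. A clause *belongs to* $\mathcal{P}$ if its literals are in $\mathbf{L}$ and it meets $\mathit{Cond}$.

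Let $Th(\Sigma)$ be the set of clauses entailed by $\Sigma$, and $Th_{\mathcal{P}}(\Sigma)$ the set of those belonging to $\mathcal{P}$. The *characteristic* and *new characteristic* clauses (Inoue, 1992) are

$$\mathit{Carc}(\Sigma, \mathcal{P}) = \mu\, Th_{\mathcal{P}}(\Sigma), \qquad \mathit{NewCarc}(B, \neg E, \mathcal{P}) = \mu\,[\,Th_{\mathcal{P}}(B \wedge \neg E) - Th(B)\,],$$

with tautologies left out.

## 3. CF-induction

**Definition 3.1** (Inoue, 2004, Definition 4.1). A *bridge formula* is a clausal theory $U$ such that

- (a) every clause of $U$ is an instance of a clause in $\mathit{Carc}(B \wedge \neg E, \mathcal{P})$, and
- (b) some clause of $U$ is an instance of a clause in $\mathit{NewCarc}(B, \neg E, \mathcal{P})$.

A *CF-induction* chooses a bridge formula $U$, converts its complement to a CNF formula $F$, and applies a generalizer to $F$ to obtain a clausal theory $H$ consistent with $B$. We then say that $H$ is *derived through* $U$.

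Inoue writes $CC(B,E)$ for $U$. We keep two of his conventions.

1. The generalizer is sound and complete: its possible outputs are the $H$ with $H \models F$. This is assumed at the start of his Appendix A.
2. The constants that replace the variables of $U$ in $F$ stand for existentially quantified variables. See Remark 2 after his Definition 4.1, and his Example A.1. Thus $F$ expresses the negation of $U$. This convention plays no role when $U$ is ground.

The definition therefore reads as follows, for a bridge formula $U$:

$$H \text{ is derived through } U \iff H \wedge U \text{ is unsatisfiable and } B \wedge H \text{ is consistent.} \tag{4}$$

## 4. Bridge finding as literal deletion

### 4.1. Construction

Start from the clausal form of the input,

$$T = B \wedge \mathit{CNF}(\neg E). \tag{5}$$

Discard its tautologies. In each remaining clause, keep a subclause that is an instance of a characteristic clause, and delete the other literals. The result is the bridge $U$.

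### 4.2. Examples

*Example 4.1.* In Example 6.1 of Inoue (2004),

$$T = (a \vee b) \wedge (\neg a \vee c) \wedge (\neg b \vee c) \wedge (\neg d \vee g) \wedge \neg g.$$

Deleting literals gives $U = (a \vee b) \wedge c \wedge \neg d \wedge \neg g$.

*Example 4.2.* Let $B = p(0) \wedge (\neg p(x) \vee p(s(x)))$ and $E = g$. There are infinitely many characteristic clauses, among them every $p(s^n(0))$. No proper subclause of a clause of $T$ follows from $T$, so $U = T = B \wedge \neg g$. These three clauses serve for all the hypotheses $H_n = \neg p(s^n(0)) \vee g$.

No ground bridge does so. A ground bridge is satisfiable here and omits the atom $p(s^n(0))$ for some $n$, so it is consistent with that $H_n$.

### 4.3. Completeness

**Theorem 4.1.** *Let $B$, $E$ and $H$ be clausal theories, and assume one of the following.*

- *(i) Subsumption is length-respecting, and $\mathcal{P} = \mathcal{L}$.*
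- *(ii) Subsumption is plain, and $\mathcal{P} = \langle \mathcal{L}, \text{length} \le k \rangle$, where $k$ is at least the number of clauses of $E$ and at least the length of each clause of $B$.*

*Then some CF-induction from $B$ and $E$ derives $H$ if and only if $B \wedge H \models E$ and $B \wedge H$ is consistent. The "only if" part holds for every production field and either subsumption.*

**Proof:** See Appendices A.1 and A.2. □

Case (i) keeps Inoue's unrestricted production field, and case (ii) keeps his printed definition of subsumption. Section 5 shows that one cannot keep both in general. The case assumptions serve only to put the clauses of (5) in $\mathcal{P}$ and to prove Lemma A.1, which is the fact that Inoue assumes. So our proof also applies to plain subsumption with $\mathcal{P} = \mathcal{L}$ whenever that assumption of his is true.

**Corollary 4.1.** *Assume (i) or (ii), and suppose that a correct hypothesis exists. Then all correct hypotheses are derived through one bridge formula. It has at most $|B| + |E_1| \cdots |E_n|$ clauses, where $|B|$ is the number of clauses of $B$.*

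**Proof:** The bridge in Appendix A.2 is chosen without reference to $H$, and has at most one clause for each clause of (5). □

### 4.4. Inductive bias

Inoue's appendix adds two refinements: the literals of hypotheses may be restricted by a bias, and the bridge may be taken to be ground. Both follow by changing only the theory $T$ from which literals are deleted.

**Theorem 4.2.** *Let $H$ be correct. Let $\mathbf{L}$ be closed under instantiation and contain the negation of every literal of $H$. Assume one of the following.*

- *(i) Subsumption is length-respecting, and $\mathcal{P} = \mathbf{L}$.*
- *(ii) Subsumption is plain, and $\mathcal{P} = \langle \mathbf{L}, \text{length} \le k \rangle$, with $k$ sufficiently large in terms of $B$, $E$ and $H$.*

*Then $H$ is derived through a ground bridge formula.*

**Proof:** See Appendix A.3. □

By Example 4.2, a ground bridge must in general depend on $H$. This is the only result for which we use a Herbrand argument.

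## 5. Plain vs. length-respecting subsumption

The next proposition explains the length conditions above. It is not used in the proofs of the theorems.

**Proposition 5.1.** *Let subsumption be plain and $\mathcal{P} = \mathcal{L}$, in a language whose predicates are $t$ and $g$. Put*

$$B = (\neg t(x,y) \vee \neg t(y,z) \vee t(x,z)) \wedge (\neg t(x,x) \vee g), \qquad E = g, \qquad H = t(x,x).$$

*Then $H$ is correct, but no CF-induction derives it.*

**Proof:** Clearly $B \wedge H \models g$, and making all atoms true satisfies $B \wedge H$.

The formula $B \wedge \neg E$ says that $g$ is false and $t$ is a strict partial order. So it entails every cycle clause

$$Z_n = \neg t(x_1,x_2) \vee \neg t(x_2,x_3) \vee \cdots \vee \neg t(x_n,x_1) \qquad (n \ge 1).$$

The substitution $x_{n+i} \mapsto x_i$ shows that $Z_{2n}$ subsumes $Z_n$. The converse fails, since a directed cycle of length $2n$ has no closed walk of length $n$.

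Let $M$ be the one-element structure in which $t$ is true and $g$ is false. Suppose that a consequence $C$ of $B \wedge \neg E$ is false in $M$. Then each literal of $C$ is $g$ or has the form $\neg t(r,s)$. These pairs $(r,s)$ contain a directed cycle. Otherwise their transitive closure, on the set of all terms with variables and with $g$ false, would give a model of $B \wedge \neg E$ that falsifies $C$.

Hence some $Z_n$ subsumes $C$. Then $Z_{2n}$ subsumes $C$, while $C$ cannot subsume $Z_{2n}$ because $Z_n$ does not. So $C$ is not characteristic.

Thus $M$ satisfies every characteristic clause, and hence every bridge formula. It also satisfies $H$, so $H$ is not derived, by (4). □

## 6. Related work

### 6.1. Inoue's proof

The theorem, the soundness argument, and the idea that consistency forces a new characteristic clause into the bridge are due to Inoue (2004). His Example A.1 happens to use $B \wedge \neg E$ itself as a bridge. Our contribution is to show that this choice always works once literals are deleted.

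This removes three things from the proof of Theorem 4.1: the entailment from the infinite set of characteristic clauses, the appeal to Herbrand's theorem or compactness, and the multiple Skolem copies in his second argument.

With a bias, the original proof also treats $\neg H$ as a consequence belonging to $\mathcal{P}$, although $\neg H$ is an existential formula and in general not a clause. Appendix A.3 supplies the missing step.

### 6.2. Other previous work

Shrinking each clause of a CNF formula to a prime implicate is classical in propositional logic; see Quine (1952) for the dual form. Section 4.1 is a first-order version of that operation. Infinite subsumption chains built from cycle clauses are also well known (Nienhuys-Cheng & de Wolf, 1997), and Section 5 applies them to characteristic clauses.

Yamamoto and Fronhöfer (2000) build hypotheses from ground instances of $B \wedge \neg E$, with no minimality requirement. Grounding the hypothesis, as we do in Appendix A.3, occurs in the completeness proof for Imparo (Kimber, 2012; see also Toth, 2014). Yamamoto, Ray and Inoue (2008) and Yamamoto, Inoue and Iwanuma (2012) simplify the generalization that follows the choice of a bridge. We know of no earlier completeness proof for CF-induction that avoids both Herbrand's theorem and compactness.

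## 7. Conclusion and future work

Under either length condition of Theorem 4.1, CF-induction is complete because its input, with some literals deleted, is already a bridge formula. The result does not make the search efficient: deciding whether a literal can be deleted is an entailment problem, and the generalizer must still find $H$. It remains to determine which inductive biases admit a single bridge formula.

## Appendix A. Proofs of Theorems 4.1 and 4.2

### A.1. Soundness

Let $H$ be derived through $U$. By (4), $B \wedge H$ is consistent and $H \wedge U$ is unsatisfiable. By (a), $B \wedge \neg E \models U$. So $B \wedge \neg E \wedge H$ is unsatisfiable, and $B \wedge H \models E$ by (3). □

### A.2. Completeness

**Lemma A.1.** *Suppose that subsumption is length-respecting or that $\mathcal{P}$ bounds the length of clauses. Then every non-tautological $D \in Th_{\mathcal{P}}(\Sigma)$ is subsumed by a clause of $\mathit{Carc}(\Sigma, \mathcal{P})$.*

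**Proof:** Consider the clauses of $Th_{\mathcal{P}}(\Sigma)$ that subsume $D$; one is $D$ itself. Their length is bounded, and each of their literals has an instance in $D$. So there are finitely many up to renaming of variables, and one of them, $C$, is minimal among them. Any clause that subsumes $C$ also subsumes $D$, so $C$ is minimal in $Th_{\mathcal{P}}(\Sigma)$. It is not a tautology, because $D$ is not. □

Now let $H$ be correct, and put $T = B \wedge \mathit{CNF}(\neg E)$. In both cases of Theorem 4.1, the clauses of $T$ belong to $\mathcal{P}$. Together with (3), this gives

$$T \text{ is a finite subset of } Th_{\mathcal{P}}(B \wedge \neg E), \quad\text{and}\quad H \wedge T \text{ is unsatisfiable.} \tag{6}$$

1. For each non-tautological $D \in T$, Lemma A.1 gives $C_D \in \mathit{Carc}(B \wedge \neg E, \mathcal{P})$ and $\theta_D$ with $C_D\theta_D \subseteq D$. Let $U$ consist of the clauses $C_D\theta_D$. It satisfies (a).
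2. Since $U \models T$, the formula $H \wedge U$ is unsatisfiable.
3. Take a model of $B \wedge H$. By step 2, it falsifies some $C_D\theta_D$, so $B \not\models C_D$. Being minimal in $Th_{\mathcal{P}}(B \wedge \neg E)$, this $C_D$ is also minimal in the subset $Th_{\mathcal{P}}(B \wedge \neg E) - Th(B)$. So $U$ satisfies (b).

By (4), $H$ is derived through $U$. This proves Theorem 4.1. □

### A.3. Completeness with an inductive bias

Steps 1–3 use only property (6) of $T$, and they give a ground $U$ when $T$ is ground. So it suffices to find a ground $T$ satisfying (6).

Form ground terms and atoms from the symbols of $B$, $\neg E$ and $H$, adding a constant of the language if there is none. Let $G_1 \subseteq G_2 \subseteq \cdots$ be finite sets whose union is the set of ground instances of clauses of $H$.

We claim that $B \wedge \neg E \wedge G_m$ is unsatisfiable for some $m$. This is the standard Herbrand argument, which we give in full. Suppose that each of these formulas has a model $M_m$, and list the ground atoms as $A_1, A_2, \ldots$. Choose infinite sets of indices $N_1 \supseteq N_2 \supseteq \cdots$ such that all $M_m$ with $m \in N_j$ agree on $A_j$, and give $A_j$ that common value. On any finite set of atoms, the resulting Herbrand interpretation agrees with infinitely many $M_m$. It therefore satisfies $\neg E$ and every ground instance of a clause of $B$ or $H$. This contradicts (3) and proves the claim.

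Fix such an $m$ and put $T = \mathit{CNF}(\neg G_m)$. Then $B \wedge \neg E \models T$, and $H \wedge T$ is unsatisfiable because $H \models G_m$. The literals of $T$ are ground instances of negations of literals of $H$, so they lie in $\mathbf{L}$. Each clause of $T$ has length at most $|G_m|$. Hence (6) holds in case (i), and in case (ii) for every $k \ge |G_m|$. This proves Theorem 4.2. □
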